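\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which forms of $p$-hacking never create a hump?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A researcher computes finitely many jointly normal $t$-statistics and reports the two-sided $p$-value of one of them. We determine all nonrandomized reporting rules whose $p$-curve is non-increasing for all means and correlations of these statistics. They are exactly the rules that report the smallest $p$-value from a fixed list. If only $p$-values below a cutoff are examined, the answer below the cutoff is the same, apart from one explicit family of rules built on two specifications. Requiring convexity as well leaves only the rules that, below the cutoff, report one prespecified test. The smallest $p$-value also has a non-increasing density for Wald tests with equal degrees of freedom, but this can fail for unequal ones. In contrast, $p$-values that are honestly corrected for a large search by the max-$t$ method can pile up at any given level.

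\bigskip

\noindent \textbf{Keywords:} $p$-curve, specification search, monotonicity, Anderson's inequality
\end{abstract}

\newpage

\section{Introduction}

A hump in the distribution of reported $p$-values is widely read as the mark of $p$-hacking \citep[e.g.,][]{simonsohn2014,head2015}. \citet{ekw2022} gave this reading a formal basis. They showed that the density of honestly reported $p$-values, the \emph{$p$-curve}, is non-increasing for many tests and completely monotone for two-sided $t$-tests. They also noticed a form of $p$-hacking that preserves both properties: running independent analyses and reporting the best one.

We ask for the complete list of such forms. Which ways of choosing among specifications leave the $p$-curve non-increasing, whatever the true effects and however the specifications are correlated? We answer this question for two-sided tests based on finitely many jointly normal $t$-statistics. The choice may be any measurable function of the statistics. This includes sequential searches, significance targets, and preferences over signs or specifications.

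First, reporting the smallest $p$-value never creates a hump. This holds for any number of specifications, any correlation matrix, and any vector of means, so the specifications may be biased in different directions. Second, reporting the smallest $p$-value from a fixed list is the \emph{only} nonrandomized rule with this property. We also solve the problem on every interval $(0,\alpha)$, where one additional family of rules appears. Third, the $p$-curve is always both non-increasing and convex on $(0,\alpha)$ only if no selection takes place below $\alpha$. Thus convexity, the first of the additional shape restrictions of \citet{ekw2022}, exposes every remaining rule for some means and correlations.

These results bear on how tests for non-increasingness should be read. In our model, such tests cannot detect an exhaustive search, however large it is. They can, however, reject when researchers disclose the search and correct for it with the max-$t$ method.

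The closest earlier work studies particular rules in particular settings. \citet{ulrich2015} and \citet{ekw2022} treat independent analyses. \citet{ekw2024} state the expectation that reporting the minimum gives a non-increasing $p$-curve. They confirm it analytically for independent datasets and for two correlated one-sided tests with a common effect, and numerically in other examples. They also show by example that stopping at a threshold can create humps. \citet{faridani2026} gives examples of selective reporting that no test can detect, including the maximum of equicorrelated statistics when the distribution of effects has a sufficiently large normal component. To our knowledge, neither the general monotonicity result nor a converse was previously available.\footnote{The proof of monotonicity starts from a conditioning argument for centered normal maxima that goes back to \citet{ylvisaker1968}; see also \citet[Comment 6]{cck2015}. We combine it with the inequality of \citet{anderson1955}.}

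\section{The p-curve based on the smallest p-value}

Here we describe the model and show that an exhaustive search leaves the $p$-curve non-increasing.

\subsection{Setup}

A researcher has $M$ specifications, with $t$-statistics $T=(T_1,\dots,T_M)'$.

\begin{assumption}[Normality]\label{ass:normal}
$T\sim\mathcal{N}(h,R)$, where $h\in\R^M$ and $R$ is a correlation matrix.
\end{assumption}

This is the usual large-sample description of a choice among controls, instruments, outcomes, or subsamples. The mean $h_i$ combines the true effect with any bias of specification $i$. We call $(h,R)$ the \emph{design}, and we call it \emph{nonsingular} if $R$ is.

Let $\Phi$ and $\phi$ be the standard normal CDF and density. The two-sided $p$-values are $P_i=2(1-\Phi(|T_i|))$, and the critical value at level $p$ is $cv(p)=\Phi^{-1}(1-p/2)$. For a nonempty $S\subseteq\{1,\dots,M\}$, write $P_S=\min_{i\in S}P_i$.

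\begin{definition}[Reporting rule]
A reporting rule is a Borel map $\iota:\R^M\to\{1,\dots,M\}$. The reported $p$-value is $P=P_{\iota(T)}$. Its CDF is denoted by $G$, and its density $g$ is the $p$-curve.
\end{definition}

The density exists in every design because $\Pr(P\in B)\le\sum_i\Pr(P_i\in B)$. We say that $g$ has a shape property if some version of it does. In particular, $g$ is non-increasing on an interval exactly when $G$ is concave there. We refer to any failure of this property as a \emph{hump}.

\begin{definition}[Hump-free rule]
Let $\alpha\in(0,1]$. A rule is hump-free on $(0,\alpha)$ if $g$ is non-increasing on $(0,\alpha)$ in every nonsingular design.
\end{definition}

The $p$-curve of a literature is an average over the designs of its studies. Since averages of concave functions are concave, a hump-free rule gives a non-increasing $p$-curve for every distribution of such designs. All nonsingular designs have the same null sets, and ``almost surely'' refers to these.

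\subsection{Properties of the smallest p-value}

We state the first result for Wald tests of $d$ restrictions. Two-sided $t$-tests are the case $d=1$.

\begin{theorem}[No humps from an exhaustive search]\label{thm:min}
Let $Y_1,\dots,Y_M$ be jointly normal vectors with $Y_i\sim\mathcal{N}(h_i,I_d)$. The means and cross-covariances are arbitrary. The smallest of the $M$ $p$-values has a non-increasing density on $(0,1)$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0pt}
\item Test $i$ compares $\|Y_i\|^2$ with the $\chi^2_d$ distribution.
\item Test $i$ compares $\|Y_i\|^2/(d\hat\sigma^2)$ with the $F_{d,\nu}$ distribution, where $\nu\hat\sigma^2\sim\chi^2_\nu$ is common to all tests and independent of $(Y_1,\dots,Y_M)$.
\end{enumerate}
\end{theorem}

To see where the difficulty lies, let $d=1$ and $x=cv(p)$, and take a nonsingular design. Conditioning on the winning statistic and its sign gives
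\[
g(p)=\frac12\sum_{i=1}^M\sum_{\theta=\pm1}\exp\left(\theta h_ix-\frac{h_i^2}{2}\right)Q_i(x,\theta),
\]
where $Q_i(x,\theta)$ is the probability that specification $i$ wins given $T_i=\theta x$. Each $Q_i$ is non-decreasing in $x$, which settles the case $h=0$. If $h_i\neq0$, however, one of the two exponential factors decreases in $x$, so we cannot argue term by term. The proof identifies the total contribution of the exponential factors with the rate at which the power of the search rises when $h$ is scaled up. This rate is non-negative by Anderson's inequality.

The degrees of freedom may vary across studies. Within a study, their equality cannot be dropped.

\begin{proposition}[Unequal degrees of freedom]\label{prop:df}
For any positive integers $d<d'$ and any open interval $\mathcal{I}\subset(0,1)$, there is a finite collection of Wald tests based on jointly normal vectors, each with $d$ or $d'$ degrees of freedom, whose smallest $p$-value has a hump in $\mathcal{I}$.
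\end{proposition}

\section{The p-curve based on general reporting rules}

We now return to Assumption \ref{ass:normal} and show that Theorem \ref{thm:min} has a converse. Tests for $p$-hacking typically use only small $p$-values, so we work on an arbitrary interval $(0,\alpha)$. Call a set $U\subseteq[0,\infty)^2$ \emph{increasing} if $U+[0,\infty)^2\subseteq U$.

\begin{theorem}[Characterization of hump-free rules]\label{thm:char}
Let Assumption \ref{ass:normal} hold and let $\alpha\in(0,1]$. A reporting rule is hump-free on $(0,\alpha)$ if and only if one of the following holds.
\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0pt}
\item For some nonempty $S$, $\min\{P,\alpha\}=\min\{P_S,\alpha\}$ almost surely.
\item For some pair $S=\{i,j\}$ and some increasing set $U$, almost surely $P=P_S$ whenever $P<\alpha$, and
\[
P<\alpha\iff\left(\frac{|T_i+T_j|}{2},\frac{|T_i-T_j|}{2}\right)\in U.
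\]
\end{enumerate}
In particular, a rule is hump-free on $(0,1)$ if and only if $P=P_S$ almost surely for some nonempty $S$.
\end{theorem}

For $\alpha<1$, case (b) is not contained in case (a). For example, let $M=2$, report the larger $p$-value if $|T_1|+|T_2|\le2cv(\alpha)$, and report the smaller one otherwise. This rule sometimes withholds a result below $\alpha$, yet it never creates a hump in $(0,\alpha)$. The theorem shows that this is possible only for lists of length two.

The set $S$ in Theorem \ref{thm:char} does not depend on the data. This excludes many natural rules. Examples are reporting the first significant result, reporting the median of three $p$-values, reporting the most positive statistic, and leaving a preferred specification only when another one raises $|T_i|$ by a positive margin. For each of these rules and each $\alpha$, some nonsingular design produces a hump in $(0,\alpha)$.\footnote{The design may need nonzero means. Consider the rule that maximizes $|T_i|-b_i$ for given penalties $b_i$. Its winning probabilities $Q_i(x,\theta)$ are non-decreasing in $x$, by the argument in Appendix \ref{app:min}, so it creates no hump when $h=0$.}

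The proof looks at nearly collinear specifications, for which $T$ is close to a line with direction $(\pm1,\dots,\pm1)$. Along such a line, a counting argument shows that almost every reported value of $|T_i|$ above $cv(\alpha)$ is attained exactly twice or not at all. This forces the reported statistic to rise at unit speed along two rays that start at the same height. Comparing different lines then identifies the rule.

For the most familiar rule, no special design is needed. The \emph{threshold rule} with target $\alpha$ goes through the specifications in order and reports the first $p$-value below $\alpha$. If there is none, it reports the smallest.

\begin{proposition}[Stopping at a threshold]\label{prop:threshold}
Let $\alpha\in(0,1)$, $h=0$, and let $R\ne I_M$ be nonsingular. The $p$-curve of the threshold rule with target $\alpha$ is strictly increasing on $(0,\alpha)$.
\end{proposition}

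\citet{ekw2024} obtain this for two one-sided tests. Together with Theorem \ref{thm:min}, it shows that the same null specifications give slopes of opposite signs under the two search strategies.

The next theorem adds convexity. Recall that $g$ is completely monotone if $(-1)^kg^{(k)}\ge0$ for all $k\ge0$.

\begin{theorem}[Convexity leaves only honest reporting]\label{thm:convex}
Let Assumption \ref{ass:normal} hold and let $\alpha\in(0,1]$. For a reporting rule, the following are equivalent.
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0pt}
\item In every nonsingular design, $g$ is non-increasing and convex on $(0,\alpha)$.
\item In every nonsingular design, $g$ is completely monotone on $(0,\alpha)$.
\item For some fixed $i$, $\min\{P,\alpha\}=\min\{P_i,\alpha\}$ almost surely.
\end{enumerate}
\end{theorem}

Thus, of the two properties that \citet{ekw2022} found to survive an independent search, only non-increasingness survives arbitrary correlation. A limiting case shows why. Let $T_1=Z+b$ and $T_2=Z-b$, where $Z$ is standard normal and $b>0$. Then $\max_i|T_i|=|Z|+b$, and the $p$-curve drops from a positive value to zero at the point where $cv(p)=b$. For $b=1.96$, the drop occurs at $0.05$, although the researcher has no significance target.

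\section{Implications for tests for p-hacking}

Here we consider a sample of independent reported $p$-values, one per study.

\subsection{Tests based on the shape of the p-curve}

Suppose that every researcher reports the smallest $p$-value from a list that satisfies the conditions of Theorem \ref{thm:min}. The lists and designs may vary freely across studies, provided that they are chosen independently of the sampling errors. Then the null hypothesis of a non-increasing $p$-curve is true. Any test that is valid for this hypothesis has power at most its level, asymptotically so if its validity is asymptotic. A rejection therefore points to something other than such a search, for example a stopping rule, publication bias, or rounding.

For every rule outside Theorem \ref{thm:char}, there is a design in which $G$ is not concave on $(0,\alpha)$. In that design, the distance between the empirical CDF and its least concave majorant on $(0,\alpha)$ has a positive limit, by the Glivenko--Cantelli theorem. The test based on this distance in \citet{ekw2022} is then consistent. Theorem \ref{thm:convex} shows that every rule that selects at all below $\alpha$ violates non-increasingness or convexity in some design. Higher derivatives may add power in a given design, but they do not enlarge the set of rules that can be exposed.

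\subsection{P-values corrected for the search}

A researcher may instead disclose the search and correct for it. By Theorem \ref{thm:min}, the Bonferroni $p$-value $\min\{1,M\min_iP_i\}$ has a non-increasing density on $(0,1)$. The max-$t$ correction \citep{westfall1993} is less conservative. It reports
\[
P^*=1-F_R\left(\max_i|T_i|\right),
\]
where $F_R$ is the CDF of $\max_i|T_i|$ in the design $(0,R)$. This $p$-value is exactly uniform when $h=0$. Under alternatives, its distribution can be far from having a non-increasing density.

\begin{proposition}[Humps from an honest correction]\label{prop:maxt}
For every $a\in(0,1)$, there is a sequence of nonsingular designs, with $M\to\infty$ and all $h_i\ge0$, along which $P^*$ converges in distribution to $\min\{V,a\}$, where $V$ is uniform on $(0,1)$.
\end{proposition}

With $a=0.049$, more than 95\% of the corrected $p$-values eventually fall between $0.048$ and $0.05$. The uncorrected minima from the same studies have no hump. The designs in the proof are very large, and we do not claim that effects of this size are typical. The result shows that max-$t$ $p$-values cannot be included in a test for non-increasingness without further assumptions.

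\section{Conclusion}

For two-sided tests based on jointly normal $t$-statistics, we characterize the nonrandomized reporting rules that never create a hump, both on the whole unit interval and below any cutoff. On the whole interval, they are the rules that report the smallest $p$-value from a fixed list. Adding convexity reduces the list to a single test. The converse results assert that a violation occurs in some design. They do not bound its size, and it may disappear when designs are averaged across studies. We do not characterize randomized rules or rules for one-sided tests.

\begin{thebibliography}{}

\bibitem[Anderson, 1955]{anderson1955}
Anderson, T.~W. (1955).
\newblock The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
\newblock {\em Proceedings of the American Mathematical Society}, 6(2):170--176.

\bibitem[Chernozhukov et~al., 2015]{cck2015}
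Chernozhukov, V., Chetverikov, D., and Kato, K. (2015).
\newblock Comparison and anti-concentration bounds for maxima of {G}aussian random vectors.
\newblock {\em Probability Theory and Related Fields}, 162:47--70.

\bibitem[Elliott et~al., 2022]{ekw2022}
Elliott, G., Kudrin, N., and W\"uthrich, K. (2022).
\newblock Detecting $p$-hacking.
\newblock {\em Econometrica}, 90(2):887--906.

\bibitem[Elliott et~al., 2024]{ekw2024}
Elliott, G., Kudrin, N., and W\"uthrich, K. (2024).
\newblock The power of tests for detecting $p$-hacking.
\newblock {\em arXiv:2205.07950}.

\bibitem[Faridani, 2026]{faridani2026}
Faridani, S. (2026).
\newblock When is $p$-hacking detectable?
\newblock {\em arXiv:2506.20035}.

\bibitem[Head et~al., 2015]{head2015}
Head, M.~L., Holman, L., Lanfear, R., Kahn, A.~T., and Jennions, M.~D. (2015).
\newblock The extent and consequences of p-hacking in science.
\newblock {\em PLoS Biology}, 13(3):e1002106.

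\bibitem[Simonsohn et~al., 2014]{simonsohn2014}
Simonsohn, U., Nelson, L.~D., and Simmons, J.~P. (2014).
\newblock P-curve: a key to the file-drawer.
\newblock {\em Journal of Experimental Psychology: General}, 143(2):534--547.

\bibitem[Ulrich and Miller, 2015]{ulrich2015}
Ulrich, R. and Miller, J. (2015).
\newblock p-hacking by post hoc selection with multiple opportunities: Detectability by skewness test?
\newblock {\em Journal of Experimental Psychology: General}, 144:1137--1145.

\bibitem[Westfall and Young, 1993]{westfall1993}
Westfall, P.~H. and Young, S.~S. (1993).
\newblock {\em Resampling-Based Multiple Testing}.
\newblock Wiley, New York.

\bibitem[Ylvisaker, 1968]{ylvisaker1968}
Ylvisaker, D. (1968).
\newblock A note on the absence of tangencies in {G}aussian sample paths.
\newblock {\em Annals of Mathematical Statistics}, 39:261--262.

\end{thebibliography}

\appendix

\section{Proofs}

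Throughout, $Z$ is standard normal, $e_k$ is the $k$th unit vector, and ``a.e.'' refers to Lebesgue measure. We use the following form of the inequality of \citet{anderson1955}. If $X$ is a centered normal vector, $K=-K$ is convex, and $v$ is a fixed vector, then $\Pr(X+sv\in K)$ is non-increasing in $s\ge0$.

\subsection{Proof of Theorem \ref{thm:min}}\label{app:min}

\noindent\textit{Claim (i):} Write $Y_i=h_i+X_i$, and suppose first that $X=(X_1,\dots,X_M)$ has a density $\psi$. Let $f$ be the density of $\max_i\|Y_i\|$, and let $f_0(x)\propto x^{d-1}e^{-x^2/2}$ be the density of $\|X_1\|$. The $p$-curve is $L=f/f_0$ evaluated at the critical value, so we must show that $L$ is non-decreasing.

Let $\omega$ be the uniform distribution on the unit sphere of $\R^d$. Define
\begin{align*}
w_i(x,\theta)&=\exp\left(xh_i'\theta-\|h_i\|^2/2\right),\\
Q_i(x,\theta)&=\Pr\left(\|Y_j\|\le x\text{ for all }j\ne i\mid Y_i=x\theta\right).
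\end{align*}
Ties have probability zero, so polar coordinates give
\[
L(x)=\sum_i\int w_i(x,\theta)Q_i(x,\theta)\,d\omega(\theta).
\]
Given $Y_i=x\theta$, the other vectors are jointly distributed as $(xC_{ji}\theta+V_j)_{j\neq i}$. Here $C_{ji}=\mathrm{Cov}(Y_j,Y_i)$, and the law of $(V_j)_{j\ne i}$ does not depend on $(x,\theta)$. Since $\|C_{ji}\theta\|\le1$, the function $x\mapsto\|xC_{ji}\theta+V_j\|-x$ is non-increasing. Hence $Q_i$ is non-decreasing in $x$. For $y>x$, this and the inequality $e^u\ge1+u$ yield
\begin{equation}\label{eq:L}
L(y)\ge L(x)+(y-x)J(x),\qquad J(x):=\sum_i\int (h_i'\theta)\, w_i(x,\theta)Q_i(x,\theta)\,d\omega(\theta).
\end{equation}

Let $K=\{u:\max_i\|u_i\|\le x\}$ and $h=(h_1,\dots,h_M)$. Applying the divergence theorem in each block $u_i$,
\[
-\frac{d}{ds}\Pr(X+sh\in K)\Big|_{s=1}=\sum_i\int_Kh_i'\nabla_{u_i}\psi(u-h)\,du=f_0(x)J(x).
\]
The left-hand side is non-negative by Anderson's inequality. Thus $J\ge0$, and $L$ is non-decreasing by \eqref{eq:L}.

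If $X$ is singular, replace it by $\sqrt{1-\eta^2}X+\eta W$, where $W$ is an independent standard normal vector. As $\eta\to0$, the CDF of the smallest $p$-value converges pointwise, and concavity is preserved.

\medskip

\noindent\textit{Claim (ii):} The density of $\max_i\|Y_i\|/\hat\sigma$ at $x$ is $\mathbb{E}[\hat\sigma f_0(x\hat\sigma)L(x\hat\sigma)]$. The null density of a single statistic is the same expression with $L=1$. Their ratio is
\[
\frac{\int_0^\infty s^{d+\nu-1}e^{-(x^2+\nu)s^2/2}L(xs)\,ds}{\int_0^\infty s^{d+\nu-1}e^{-(x^2+\nu)s^2/2}\,ds}=\mathbb{E}\left[L\left(\frac{x\xi}{\sqrt{x^2+\nu}}\right)\right],
\]
where $\xi\ge0$ and $\xi^2\sim\chi^2_{d+\nu}$. This is non-decreasing in $x$. \qed

\subsection{Proofs of Theorems \ref{thm:char} and \ref{thm:convex}}

Set
\[
c=cv(\alpha),\qquad D(t)=|t_{\iota(t)}|,\qquad E=\{t:D(t)>c\}.
\]
Then $P<\alpha$ exactly when $T\in E$. Note that $E$ contains every $t$ with $\min_k|t_k|>c$. If $f$ is the density of $D(T)$, then $g$ is non-increasing on $(0,\alpha)$ exactly when $f/\phi$ is non-decreasing on $(c,\infty)$.

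We need two auxiliary lemmas. The first passes to designs that are concentrated on a line, and the second solves the problem on a line.

\begin{lemma}\label{lem:limit}
Fix a rule and $\eps\in\{-1,1\}^M$. Suppose that an inequality $\sum_{k=1}^nb_kG(p_k)\ge0$ holds in every nonsingular design. Then, for a.e.\ $h$, it holds for $T=h+(Z+m)\eps$ for all $m\in\R$.
\end{lemma}

\begin{proof}
Let $X_\eta=\sqrt{1-\eta^2}Z\eps+\eta W$, where $W\sim\mathcal{N}(0,I_M)$ is independent of $Z$. For $\eta\in(0,1)$, the design of $h+X_\eta$ is nonsingular. The inequality has the form $\mathbb{E}[\zeta(h+X_\eta)]\ge0$ for a bounded Borel function $\zeta$. For every ball $B$,
\[
\mathbb{E}\int_B|\zeta(h+X_\eta)-\zeta(h+X_0)|\,dh\to0\quad\text{as }\eta\to0,
\]
by continuity of translations in $L^1_{loc}$ and dominated convergence. Hence $\mathbb{E}[\zeta(h+Z\eps)]\ge0$ for a.e.\ $h$. By Fubini's theorem, for a.e.\ $h$ we have $\int\zeta(h+z\eps)\phi(z-m)dz\ge0$ for a.e.\ $m$. This integral is continuous in $m$.
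\end{proof}

\begin{lemma}\label{lem:line}
Let $a_1,\dots,a_M\in\R$, and let $\Lambda$ be a Borel function with $\Lambda(z)\in\{|z-a_1|,\dots,|z-a_M|\}$ for all $z$. Let $f_m$ be the density of $\Lambda(Z+m)$. Suppose that, for every $m\in\R$, $f_m/\phi$ has a non-decreasing version on $(c,\infty)$. Then there are $x_0\ge c$ and $z_-\le z_+$ such that, for a.e.\ $z$,
\begin{equation}\label{eq:rays}
\begin{aligned}
\Lambda(z)&=x_0+z_--z&&\text{if }z<z_-,\\
\Lambda(z)&\le c&&\text{if }z_-<z<z_+,\\
\Lambda(z)&=x_0+z-z_+&&\text{if }z>z_+.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The level set $\mathcal{Z}(x)=\{z:\Lambda(z)=x\}$ is contained in $\{a_i\pm x:i\le M\}$. Let $N(x)\le2M$ be its cardinality. The real line splits into finitely many Borel sets, on each of which $\Lambda$ is affine with slope $\pm1$. Therefore preimages of null sets are null, the image of Lebesgue measure under $\Lambda$ has density $N$, and we can take
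\[
f_m(x)=\sum_{z\in\mathcal{Z}(x)}\phi(z-m).
\]
Using rational $m$ and then continuity in $m$, we find a set $\mathcal{X}$ of full measure in $(c,\infty)$ such that
\begin{equation}\label{eq:dom}
f_m(x)\le\frac{\phi(x)}{\phi(y)}f_m(y)\quad\text{for all }m\in\R\text{ and all }x<y\text{ in }\mathcal{X}.
\end{equation}

Integrating \eqref{eq:dom} over $m$ gives $N(x)\le N(y)\phi(x)/\phi(y)$. Since $N$ is integer-valued, $N(x)\le N(y)$ whenever $\phi(x)/\phi(y)<1+1/(2M)$. Because $\mathcal{X}$ is dense, it follows that $N$ is non-decreasing on $\mathcal{X}$. Moreover, $\Lambda(z)-|z|$ is bounded, so $\int_c^yN(x)dx=2y+O(1)$. Hence $N\le2$ on $\mathcal{X}$, with equality for large $x$.

When $N(x)>0$, let $l(x)$ and $r(x)$ be the smallest and largest points of $\mathcal{Z}(x)$. Letting $m\to\infty$ in \eqref{eq:dom} gives $r(x)\le r(y)$, and letting $m\to-\infty$ gives $l(x)\ge l(y)$. Both inequalities are strict because level sets are disjoint. In particular, $N(x)>0$ implies $N(y)=2$. So there is $x_0\ge c$ such that, on $\mathcal{X}$, $N=0$ below $x_0$ and $N=2$ above $x_0$.

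Choose $b$ with $l(x)<b<r(x)$ for all $x\in\mathcal{X}$ above $x_0$. Let $\phi_2$ be the $\mathcal{N}(0,2)$ density, and put $q(x)=\phi_2(r(x)-b)+\phi_2(b-l(x))$. Both summands decrease in $x$. Integrating \eqref{eq:dom} against $\phi(m-b)$ gives $q(x)\le q(y)\phi(x)/\phi(y)$, so neither summand can jump. Thus $r$ and $l$ extend to continuous, strictly monotone functions on $(x_0,\infty)$.

The graphs of $r$ and $l$ lie in finitely many lines of slope $\pm1$. Hence $r(x)=z_++(x-x_0)$ and $l(x)=z_--(x-x_0)$ for some $z_-\le z_+$. Almost every $z$ with $\Lambda(z)>c$ equals $r(\Lambda(z))$ or $l(\Lambda(z))$, and \eqref{eq:rays} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}, sufficiency]
In case (a), $P$ and $P_S$ have the same density on $(0,\alpha)$, and Theorem \ref{thm:min} applies.

In case (b), let $\lambda=(1+R_{ij})/2\in(0,1)$. The variables $(T_i+T_j)/2$ and $(T_i-T_j)/2$ are independent and normal, with variances $\lambda$ and $1-\lambda$. Their absolute values add up to $\max\{|T_i|,|T_j|\}$. For some constants $\beta_1$ and $\beta_2$, the joint density of these absolute values, restricted to $U$, is proportional to
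\[
\exp\left(-\frac{u^2}{2\lambda}-\frac{v^2}{2(1-\lambda)}\right)H(u,v),\qquad H(u,v):=\cosh(\beta_1u)\cosh(\beta_2v)1_U(u,v).
\]
The function $H$ is non-decreasing in each argument on $\R^2$. Substituting $u=\lambda x+w$ and $v=(1-\lambda)x-w$ gives, for $x>c$,
\[
\frac{f(x)}{\phi(x)}\propto\int\exp\left(-\frac{w^2}{2\lambda(1-\lambda)}\right)H(\lambda x+w,(1-\lambda)x-w)\,dw.
\]
This is non-decreasing in $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}, necessity]
Let the rule be hump-free on $(0,\alpha)$. We may assume $M\ge2$.

\medskip

\noindent\textit{Step 1: Restrictions along lines.} Fix $\eps\in\{-1,1\}^M$. Apply Lemma \ref{lem:limit} to the inequalities that express midpoint concavity of $G$ at rational points of $(0,\alpha)$. Since $G$ is continuous, for a.e.\ $h$ the function $\Lambda(z)=D(h+z\eps)$ satisfies the conditions of Lemma \ref{lem:line}, with $a_k=-\eps_kh_k$. So \eqref{eq:rays} holds on a.e.\ line with direction $\eps$.

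For $\sigma=\pm1$, let $E_{i,\sigma}=\{t\in E:D(t)=\sigma t_i\}$. These sets cover $E$ and overlap only in null sets. By Fubini's theorem, \eqref{eq:rays} has two consequences for every $\eps$ and every $s\ge0$.
\begin{enumerate}[label=(\Alph*)]\setlength\itemsep{0pt}
\item If $\eps_i=\sigma$, then $t+s\eps\in E_{i,\sigma}$ for a.e.\ $t\in E_{i,\sigma}$.
\item $|D(t+s\eps)-D(t)|\le s$ for a.e.\ $t$ such that $t$ and $t+s\eps$ both lie in $E$.
\end{enumerate}
For (A), note that $\sigma t_i$ has slope $+1$ along the line. It meets the formula for the left ray in at most one point, and it agrees with the formula for the right ray either everywhere or nowhere. For (B), note that where $\Lambda>c$, it agrees a.e.\ with the $1$-Lipschitz function $x_0+\mathrm{dist}(z,[z_-,z_+])$.

\medskip

\noindent\textit{Step 2: On $E$, the rule reports a maximum.} Let $\mathcal{S}$ be the set of pairs $(i,\sigma)$ for which $E_{i,\sigma}$ has positive measure. It is nonempty. Fix $(i,\sigma)\in\mathcal{S}$. The vectors $\eps$ with $\eps_i=\sigma$ generate the convex cone $K=\{v:|v_k|\le\sigma v_i\text{ for all }k\}$. By (A), for each $v\in K$ the set $E_{i,\sigma}+v$ is contained in $E_{i,\sigma}$ up to a null set. By Fubini's theorem, there is a point $t^\circ$ with $t^\circ+v\in E_{i,\sigma}$ for a.e.\ $v\in K$. Hence, for some constant $C$ and up to a null set,
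\begin{equation}\label{eq:cone}
\Big\{t:\sigma t_i>C+\max_{k\ne i}|t_k|\Big\}\subseteq E_{i,\sigma}.
\end{equation}

Choose sign vectors $\eps$ and $\tilde\eps$ with $\eps+\tilde\eps=2\sigma e_i$. For a.e.\ $t\in E$ and all large integers $n$, the point $t+n\eps$ lies in $E$, because all its coordinates are large in absolute value. The point $t+n\eps+n\tilde\eps$ lies in $E_{i,\sigma}$ by \eqref{eq:cone}. Applying (B) twice,
\[
D(t)\ge D(t+2n\sigma e_i)-2n=\sigma t_i.
\]
Almost every point of $E$ lies in some $E_{i,\sigma}$ with $(i,\sigma)\in\mathcal{S}$. Therefore $D(t)=\max_{(i,\sigma)\in\mathcal{S}}\sigma t_i$ for a.e.\ $t\in E$.

\medskip

\noindent\textit{Step 3: Both signs are present.} Suppose that $(i,\sigma)\in\mathcal{S}$ and $(i,-\sigma)\notin\mathcal{S}$. Take the design $R=I_M$, $h=-\sigma e_i$. For a.e.\ $x>c$,
\[
f(x)=\sum_{(k,\tau)\in\mathcal{S}}\phi(\tau x-h_k)\Pr(T\in E_{k,\tau}\mid T_k=\tau x).
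\]
By \eqref{eq:cone}, each conditional probability is $1-o(e^{-x})$ as $x\to\infty$ outside a null set. Thus
\[
f(x)/\phi(x)=|\mathcal{S}|-1+e^{-x-1/2}+o(e^{-x}).
\]
This approaches its limit strictly from above, which is impossible for a non-decreasing function. Hence $\mathcal{S}=S\times\{-1,1\}$ for some nonempty $S$, and
\begin{equation}\label{eq:max}
D(t)=D_S(t):=\max_{k\in S}|t_k|\quad\text{for a.e. }t\in E.
\end{equation}
If $\alpha=1$, then $E$ has full measure and the proof is complete. In general, it remains to identify $E$.

\medskip

\noindent\textit{Step 4: Symmetries of $E$.} Along a line with direction $\eps$, $D_S$ has the form $b+|z-z_0|$. By \eqref{eq:rays} and \eqref{eq:max}, on a.e.\ such line $z_+-z_0=z_0-z_-=x_0-b$. So, up to a null set, $E$ is invariant under the map that reflects each line about its point $z_0$, namely
\[
\varrho_\eps(t)=t-\Big(\max_{k\in S}\eps_kt_k+\min_{k\in S}\eps_kt_k\Big)\eps.
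\]
This map is an involution that preserves $D_S$ and Lebesgue measure. It is piecewise linear with integer coefficients, so it also preserves linear independence of the coordinates over $\mathbb{Q}$. The maps $\varrho_\eps$ generate a countable group. Hence there is an invariant set $\Omega$ of full measure, whose points have rationally independent coordinates, on which membership in $E$ is constant along orbits.

\medskip

\noindent\textit{Step 5: The case $|S|\ne2$.} Let $t\in\Omega$ and suppose that $x:=D_S(t)>c$. We show that the orbit of $t$ contains a point whose coordinates all exceed $c$ in absolute value. Then $t\in E$, and (a) follows from \eqref{eq:max}.

At each point of the orbit, define the \emph{gap} of $k\in S$ as $x-|t_k|$. Exactly one index in $S$, the \emph{leader}, has gap zero, and all gaps are smaller than $x$. Say that a coordinate moves \emph{inward} or \emph{outward} if it starts toward or away from zero. Let the leader move inward and every other coordinate in a direction of our choice, all at unit speed, until $D_S$ equals $x$ again. Such a \emph{move} is an application of some $\varrho_\eps$.

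If $|S|=1$, move all other coordinates outward. The move has length $2x>c$, and we are done. Now let $|S|\ge3$, let $j\in S$ have gap $\delta>0$, and let $k$ be neither $j$ nor the leader. We use two operations.
\begin{enumerate}[label=(O\arabic*)]\setlength\itemsep{0pt}
\item Suppose that $k\notin S$ or that $k$ has a gap above $\delta$. Move $j$ and $k$ outward and all others inward. The move has length $\delta$. Afterward $j$ is the leader, the former leader has gap $\delta$, and $|t_k|$ has grown by $\delta$.
\item Suppose that $k\notin S$ or that $k$ has a gap above $2\delta$. Apply (O1), and then make a second move with all directions reversed except that of $k$. This increases $|t_k|$ by $2\delta$ and changes nothing else.
\end{enumerate}
By rational independence, the gap of $k$ never equals $\delta$ or $2\delta$.

Let $\delta_*$ be the infimum of the positive gaps over the orbit. Suppose that $\delta_*>0$, and take a point at which some $j$ has gap $\delta\in[\delta_*,2\delta_*)$. Use (O2) to bring the gap of a third index $k\in S$ below $2\delta$. If this gap still exceeds $\delta$, apply (O1). In either case we reach a point with two gaps $\delta$ and $\delta'$, where $\delta_*\le\delta'<\delta$. A further application of (O1), of length $\delta'$, produces the gap $\delta-\delta'\in(0,\delta_*)$. This is a contradiction, so $\delta_*=0$.

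Take a point of the orbit with a gap $\delta\in(0,(x-c)/2)$. By (O2), we can bring all gaps below $2\delta$ and all coordinates outside $S$ above $c$ in absolute value. This gives the required point.

\medskip

\noindent\textit{Step 6: The case $S=\{i,j\}$.} Now $\varrho_\eps(t)=t-(\eps_it_i+\eps_jt_j)\eps$. If $\eps$ and $\tilde\eps$ differ only in a coordinate $k\notin S$, then
\[
\varrho_{\tilde\eps}(\varrho_\eps(t))=t-2(\eps_it_i+\eps_jt_j)\eps_ke_k.
\]
So, for a.e.\ $(t_i,t_j)$, the section of $E$ in the other coordinates is invariant, up to null sets, under the translations $2(t_i\pm t_j)e_k$, $k\notin S$. These generate a dense subgroup, so the section is null or has a null complement. Thus, up to a null set, $E$ depends only on $u=(t_i+t_j)/2$ and $v=(t_i-t_j)/2$.

The map $\varrho_\eps$ sends $(u,v)$ to $(-u,v)$ if $\eps_i=\eps_j$, and to $(u,-v)$ otherwise. Hence $E$ agrees a.e.\ with $\{t:(|u|,|v|)\in U_0\}$ for some measurable $U_0\subseteq[0,\infty)^2$. Where $u,v>0$, we have $D_S(t)=t_i$. So (A) shows that, for each $w\in[0,\infty)^2$, $U_0+w\subseteq U_0$ up to a null set.

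Let $U$ be the set of $y\in[0,\infty)^2$ such that $y+[0,\infty)^2\subseteq U_0$ up to a null set. This set is increasing. It contains a.e.\ point of $U_0$ by Fubini's theorem, and it contains no density point of the complement of $U_0$. So $U=U_0$ up to a null set. Together with \eqref{eq:max}, this is (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Theorem 2(ii) of \citet{ekw2022} states that the $p$-curve of a single two-sided $t$-test is completely monotone on $(0,1)$ for any distribution of its mean. So (iii) implies (ii), and (ii) clearly implies (i).

Assume (i). By Theorem \ref{thm:char}, it suffices to show that the set $S$ in \eqref{eq:max} has one element. Convexity of $g$ gives, for $0<p<p+3s<\alpha$,
\begin{equation}\label{eq:third}
G(p+3s)-3G(p+2s)+3G(p+s)-G(p)\ge0.
\end{equation}
Let $\eps=(1,\dots,1)'$. By Lemma \ref{lem:limit}, applied to rational $p$ and $s$, and by continuity of $G$, all inequalities \eqref{eq:third} hold for $T=h+Z\eps$ for a.e.\ $h$.

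Suppose that $S$ contains two indices $i\ne j$. Choose such an $h$ with $|h_i-h_j|>2c$, for which \eqref{eq:rays} and \eqref{eq:max} also hold a.e.\ on the line $h+z\eps$. On this line $D_S\ge|h_i-h_j|/2$, so $x_0>c$. Put $p_0=2(1-\Phi(x_0))<\alpha$. By \eqref{eq:rays}, the $p$-curve vanishes on $(p_0,\alpha)$ and has a left limit $\gamma>0$ at $p_0$. For $p=p_0-2s$, the left-hand side of \eqref{eq:third} equals $-\gamma s+o(s)$ as $s\to0$. This is a contradiction.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:df}--\ref{prop:maxt}}

\begin{proof}[Proof of Proposition \ref{prop:df}]
Let $c_d(p)$ be the square root of the level $p$ critical value of $\chi^2_d$. The function $c_{d'}-c_d$ is positive and real analytic on $(0,1)$, and it tends to zero as $p\to1$. Hence its derivative is nonzero at some $p_0\in\mathcal{I}$. Put $b=c_{d'}(p_0)-c_d(p_0)$.

Let $Y\sim\mathcal{N}(0,I_{d'})$. Take a dense sequence $(A_k)$ of $d\times d'$ matrices with orthonormal rows, and a dense sequence $(h_k)$ in the sphere of radius $b$ in $\R^{d'}$. Let $G_n$ be the CDF of the smallest $p-$value of the Wald tests based on $A_kY$ and $Y+h_k$, $k\le n$. As $n\to\infty$, $\max_{k\le n}\|A_kY\|\to\|Y\|$ and $\max_{k\le n}\|Y+h_k\|\to\|Y\|+b$. Therefore
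\[
G_n(p)\to\max\big\{\Pr(\|Y\|>c_d(p)),\ \Pr(\|Y\|>c_{d'}(p)-b)\big\}.
\]
The two functions on the right cross at $p_0$ with different slopes, so the limit is not concave on $\mathcal{I}$. Hence neither is $G_n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:threshold}]
By symmetry of the distribution of $T$, for $p<\alpha$ we have $g(p)=\sum_kq_k(cv(p))$, where
\[
q_k(x)=\Pr\left(|T_j|\le cv(\alpha)\text{ for all }j<k\mid T_k=x\right).
\]
Given $T_k=x$, the vector $(T_j)_{j<k}$ is normal with mean $x(R_{jk})_{j<k}$ and a fixed nonsingular covariance matrix. So $q_k$ is positive and real analytic, and it is non-increasing in $x\ge0$ by Anderson's inequality. Since $R\ne I_M$, some $k$ has $(R_{jk})_{j<k}\ne0$. For this $k$, $q_k(x)\to0$ as $x\to\infty$, so $q_k$ is nonconstant and hence strictly decreasing.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:maxt}]
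Let $Z$, $W_k$, and $\tilde W_k$ be independent standard normal variables. The design consists of the statistics $(Z+W_k)/\sqrt2$ for $k\le n^4$, and $\mu_n+\tilde W_k$ for $k\le n$, where
\[
\mu_n=(2-\sqrt2)\sqrt{\log n}+cv(a)/\sqrt2.
\]
The largest and smallest of $n$ independent standard normal variables are $\pm\sqrt{2\log n}+o_P(1)$. So the largest absolute value in the first block is $2\sqrt{\log n}+|Z|/\sqrt2+o_P(1)$. In the second block it is $2\sqrt{\log n}+cv(a)/\sqrt2+o_P(1)$, and it is $\sqrt{2\log n}+o_P(1)$ if $\mu_n$ is replaced by zero.

In the design $(0,R)$ the first block therefore dominates, and
\[
F_R\big(2\sqrt{\log n}+y/\sqrt2\big)\to\Pr(|Z|\le y).
\]
The convergence is uniform in $y$ because the limit is continuous. With the means $\mu_n$, we obtain
\[
P^*\to2\big(1-\Phi(\max\{|Z|,cv(a)\})\big)=\min\{V,a\}
\]
in probability, where $V=2(1-\Phi(|Z|))$ is uniform.
\end{proof}

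\end{document}
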